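# Oneshot Differentially Private Ranking: Any $k$ Positions for the Price of the Top $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

The oneshot Laplace mechanism perturbs $m$ scores once, sorts them, and reports the first $k$ items. We ask how private the rest of the sorted list is. Existing analyses reach a position by paying for every position between it and an end of the list, so naming the median item calls for noise of order $\sqrt m$. We prove that any $k$ adaptive lookups, each asking for the item at a given rank or the rank of a given item, are $\varepsilon$-differentially private at noise level $4k/\varepsilon$, and $(\varepsilon,\delta)$-differentially private at noise level $O(\sqrt{k\log(1/\delta)}/\varepsilon)$. Neither bound depends on $m$ or on the positions inspected. This holds even though the noisy values at those positions are not private. The proof treats the ranking as a random matching on the line and draws on the monotone column permanent theorem. As an application, all $m$ contestants in a tournament can be told their ranks and opponents, with noise that depends only on how many of them collude.

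## 1 Introduction

Rankings are often computed from sensitive records, and differential privacy (Dwork et al., 2006) limits what they reveal about any one record. The simplest private ranking procedure adds independent noise to each of $m$ scores and sorts. If one record can change every score by one, publishing the whole list takes noise of order $\sqrt m$. Qiao, Su and Zhang (2021), building on Dwork, Su and Zhang (2015), showed that Laplace noise of level $O(\sqrt{k\log(m/\delta)}/\varepsilon)$ suffices when only the set of the first $k$ items is published. This is the *oneshot Laplace mechanism*.

This paper asks whether it matters that the $k$ positions are the first ones. A user may want the median item, the fiftieth page of a leaderboard, or her own place on a waiting list. There is a reason to expect these to cost more. An extreme noisy value fluctuates on the scale $\lambda$ of the noise, whereas the noisy median can fluctuate by as little as $\lambda/\sqrt m$. In the middle of the list the noise averages out, and the median value is not private unless $\lambda=\Omega(\sqrt m)$.

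We show that the *identities* of the items remain private. Up to constant factors, any $k$ lookups cost what the top $k$ cost, under both pure and approximate privacy (Theorems 2.1 and 2.2). For the median item, this lowers the best noise level known for the mechanism from order $m/\varepsilon$ (pure privacy) or $\sqrt m/\varepsilon$ (approximate privacy) to $4/\varepsilon$. The dependence on $k$ is optimal, and the pure guarantee fails for Gumbel and Gaussian noise (Theorem 2.4).

The pure bound follows from an exchange argument between neighbors in the list. The $\sqrt k$ bound is our main result. Composition theorems do not give it, because all the answers depend on the same noise. We instead condition on the sorted noisy values, with their labels erased. The ranking then becomes a random matching between true scores and noisy values. For Laplace noise, the left endpoints of this matching are negatively dependent. We use this to show that revealing one edge has only a constant total effect on the endpoints of all the others.

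The closest earlier results concern the ends of the list. Durfee and Rogers (2019) release the ordered top $k$ with Gumbel noise. Ding et al. (2019) release the order and the gaps with Laplace noise under pure privacy, and Shekelyan and Loukides (2022) treat a wider class of noise laws. Cohen and Lyu (2023) give a $\sqrt k$ bound, free of $m$, for oneshot selection from general private candidates. Applied to rank $l$, these results pay for at least $\min\{l,m+1-l\}$ positions. Applied to the rank of a named item, they pay for the whole list. Cai et al. (2025) study rankings that are published in full. Protection against an observer of one participant's share of an output was formalized as *marginal* differential privacy by Kannan et al. (2015).

### 1.1 Preliminaries

Two databases are *adjacent* if they differ by the addition or removal of one record. The *sensitivity* $s_f$ of $f=(f_1,\dots,f_m)$ is the maximum of $\|f(D)-f(D')\|_\infty$ over adjacent $D,D'$.

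**Definition 1.1.** Let $P,P'$ be the output laws of a mechanism on adjacent databases. The mechanism is *$(\varepsilon,\delta)$-differentially private* if always $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$. It is *$\rho$-zCDP* (Bun and Steinke, 2016) if always
$$D_\alpha(P\|P'):=\frac1{\alpha-1}\log\sum_\omega P(\omega)^\alpha P'(\omega)^{1-\alpha}\le\rho\alpha\qquad\text{for all }\alpha>1 .$$

By Proposition 1.3 of Bun and Steinke, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$. We write $\mathrm{Lap}(\lambda)$ for the law with density $e^{-|z|/\lambda}/(2\lambda)$.

**Definition 1.2 (Lookups).** A *lookup* in a permutation $\sigma$ of $\{1,\dots,m\}$ asks either for $\sigma(l)$, the item at rank $l$, or for $\sigma^{-1}(i)$, the rank of item $i$. An analyst may choose each lookup after seeing the earlier answers. The *transcript* is the list of lookups and answers.

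## 2 The Oneshot Laplace Ranking

The mechanism draws its noise and sorts exactly as in Qiao et al. (2021). It then keeps the whole permutation and answers lookups from it.

> **Algorithm 1: The oneshot Laplace ranking**
>
> **Input:** database $D$, scores $f=(f_1,\dots,f_m)$, noise scale $\lambda$.
>
> 1. Set $y_i=f_i(D)+g_i$, with $g_1,\dots,g_m$ i.i.d. $\mathrm{Lap}(\lambda)$.
> 2. Find the permutation $\sigma$ with $y_{\sigma(1)}<\dots<y_{\sigma(m)}$, and discard $y$.
> 3. Answer each lookup exactly from $\sigma$.

The next two theorems hold for every $m$ and every analyst who makes at most $k$ lookups. The first is proved in the supplementary material.

**Theorem 2.1.** *The transcript is $(\varepsilon,0)$-differentially private whenever $\lambda\ge 4ks_f/\varepsilon$.*

The second replaces $k$ by $\sqrt k$. Its proof occupies Section 4.

**Theorem 2.2 (Privacy guarantees).** *The transcript is $\rho$-zCDP with $\rho=160\,ks_f^2/\lambda^2$. In particular, for all $\varepsilon>0$ and $\delta\in(0,1)$, it is $(\varepsilon,\delta)$-differentially private whenever*
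$$\lambda\ge\frac{26\,s_f\sqrt{k\,(\log(1/\delta)+\varepsilon)}}{\varepsilon}.$$

The list is accurate at all positions simultaneously. Let $f_{(1)}(D)\le\dots\le f_{(m)}(D)$ be the sorted scores.

**Theorem 2.3 (Utility).** *With probability at least $1-\beta$, every rank $l$ satisfies $|f_{\sigma(l)}(D)-f_{(l)}(D)|\le2\lambda\log(m/\beta)$.*

The error is therefore of order $\sqrt k\log m$ for fixed privacy parameters. For comparison, Steinke and Ullman (2017) show that for $k\ll m$, $\varepsilon=1$ and polynomially small $\delta$, every mechanism incurs error of order $\sqrt k\log(m/k)$ on the top $k$ positions alone.

Our last statement in this section describes what cannot be improved.

**Theorem 2.4 (Limits).** *Call two score vectors adjacent if they are within $1$ in $\ell_\infty$, and let $\lambda\geq1$.*

*(a) If the ranks of $k$ fixed items are $(\varepsilon,0)$-differentially private for every $m$, then $\varepsilon\ge2k/\lambda$. If they are $\rho$-zCDP for every $m$, then $\rho\ge k/\lambda^2$. With Gumbel or Gaussian noise of any fixed scale, no pure guarantee holds for every $m$, even when $k=1$.*

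*(b) If $\sigma(l)$ is $(\varepsilon,0)$-differentially private for every $m$ and $l$, then $\varepsilon\ge(9/4-o(1))/\lambda$ as $\lambda\to\infty$.*

*(c) If $m$ is odd and the median of $y_1,\dots,y_m$ is $(1,1/4)$-differentially private, then $\lambda=\Omega(\sqrt m)$.*

Report Noisy Max is $(2/\lambda,0)$-differentially private. So by (b) and Theorem 2.1, the interior of the list is strictly less private than its ends, and the bound is worse by a factor of at most two. Part (c) explains why Algorithm 1 discards $y$. If the scores of the inspected items are wanted, they can be measured afterwards with fresh noise.

## 3 Application to Private Pairing from Pairwise Comparisons

Suppose $n$ judges compare $m$ contestants, with $m$ even. A judge's ballot may contain any set of pairwise comparisons, with at most one per pair, and we protect the entire ballot. Let $f_i(D)$ be the total number of wins of contestant $i$, divided by $m-1$. Then $0\le f_i\le n$ and $s_f\le1$.

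The organizer must give every contestant a distinct rank and an opponent of similar strength. She does not know which contestants will share their messages. A fresh private estimate for each contestant would not produce a consistent ranking or pairing, but a single noisy list does.

> **Algorithm 2: Oneshot ranking and pairing**
>
> 1. Compute $\sigma$ from $f(D)$ as in Algorithm 1.
> 2. Pair $\sigma(2j-1)$ with $\sigma(2j)$ for $j=1,\dots,m/2$.
> 3. Send each contestant her own rank and the name of her opponent.

**Theorem 3.1.** *Let $\lambda=37\sqrt{c\,(\log(1/\delta)+\varepsilon)}/\varepsilon$. The messages received by any $c$ contestants, even if they are recruited adaptively, are jointly $(\varepsilon,\delta)$-differentially private. With probability at least $1-\beta$, for every $j$, the scores in the $j$th pair differ by at most*
$$f_{(2j)}(D)-f_{(2j-1)}(D)+4\lambda\log(m/\beta).$$

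For fixed privacy parameters, the added error is a small fraction of the score range once the number of judges is of order $\sqrt c\log m$. Treating the ranking as public would put $\sqrt m$ in place of $\sqrt c$.

## 4 Proofs and Intuition

We join two adjacent inputs by a segment and study the logarithmic derivative of the transcript probabilities along it. A uniform bound on this derivative gives pure privacy, and a sub-Gaussian bound gives zCDP.

Divide all scores by $\lambda$. The noise then has density $\phi(z)=e^{-|z|}/2$, and adjacent inputs are $x$ and $x+\Delta$ with
$$\|\Delta\|_\infty\le\eta:=s_f/\lambda .$$
By conditioning on the analyst's coins, we may assume that she is deterministic. A possible transcript $\omega$ is then the event that $\sigma$ contains at most $k$ specified (rank, item) pairs. Let $P_\theta(\omega)>0$ be its probability on input $x+\theta\Delta$, and put
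$$S_\theta(\omega)=\frac{d}{d\theta}\log P_\theta(\omega).$$

**Lemma 4.1.** *The derivative exists, and $|S_\theta(\omega)|\le4k\eta$ for all $\theta$ and $\omega$.*

**Lemma 4.2.** *For all $\theta$ and all real $\tau$, we have $\mathbb E_{P_\theta}e^{\tau S_\theta}\le\exp(160\,k\eta^2\tau^2)$.*

**Lemma 4.3.** *Let $(P_\theta)_{0\le\theta\le1}$ be any differentiable family of positive distributions on a finite set. If $\mathbb E_{P_\theta}e^{\tau S_\theta}\le e^{\rho\tau^2}$ for all $\theta$ and $\tau$, then $D_\alpha(P_1\|P_0)\le\rho\alpha$ for all $\alpha>1$.*

Lemmas 4.1 and 4.3 are proved in the supplementary material. The main work is Lemma 4.2, for which we introduce the following model.

**Definition 4.4 (Gibbs matching).** Place $n$ red and $n$ blue points on the line, with point $u$ at position $z_u$. The *Gibbs matching* is the random red–blue perfect matching with law
$$\mu_z(M)\ \propto\ \exp\Big(-\sum_{\{u,v\}\in M}|z_u-z_v|\Big).$$
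We write $u\sim v$ when $\{u,v\}\in M$. If no red point coincides with a blue one, $L=L(M)$ denotes the set of left endpoints of the edges, and $\mathbf 1_L$ is its indicator vector.

Take the true scores as the red points and the sorted noisy values as the blue points. Given the blue points, $\sigma$ is exactly the Gibbs matching, and a lookup reveals the partner of one point. Given any revealed edges, the rest is the Gibbs matching of the remaining points.

We always have $|L|=n$, and the total edge length is $\sum_uz_u-2\sum_{u\in L}z_u$. Hence
$$\mu_z(M)\ \propto\ \exp\Big(2\sum_{u\in L(M)}z_u\Big).\tag{4.1}$$
This is where the exact form of the Laplace density is used: the positions act on the matching only through $L$.

**Lemma 4.5.** *Suppose no red point coincides with a blue one.*

*(i) The events $\{u\in L\}$ have pairwise nonpositive covariances. This remains true after conditioning on an event $\{p\in L\}$ of positive probability.*

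*(ii) Let $U$ be a set of points and $b\geq0$ an integer such that $N=|L\cap U|-b$ is always nonnegative. Then $\operatorname{Var}N\le\mathbb EN$.*

*Proof.* A nonzero polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Brändén, Haglund, Visontai and Wagner (2011, Theorem 3.4) prove the following. If $(a_{ij})$ is a square $0/1$ matrix, weakly decreasing down columns and weakly increasing along rows, then the permanent
$$\operatorname{per}\big(a_{ij}Y_j+(1-a_{ij})X_i\big)$$
is stable in the variables $X_i,Y_j$.

Number the points of each color from right to left, and set $a_{ij}=1$ when blue point $j$ is to the left of red point $i$. The permanent becomes $\sum_M\prod_{u\in L(M)}w_u$, where $w_u$ is the variable of point $u$. Stability is preserved by positive rescaling of variables, differentiation, identification of variables and real specialization, provided the result is nonzero (their Lemma 2.1). By (4.1), $F(w)=\mathbb E\prod_{u\in L}w_u$ is stable. That is, $L$ is strongly Rayleigh in the sense of Borcea, Brändén and Liggett (2009).

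A real multiaffine stable polynomial satisfies $\partial_uF\,\partial_vF\ge F\,\partial_u\partial_vF$ at all real points (Brändén et al., Proposition 2.6). Applying this to $F$ and to $\partial_pF$ at $w=(1,\dots,1)$ gives (i).

For (ii), identify the variables in $U$ and set the others to $1$. It follows that the generating polynomial of $N$ has only real roots. So $N$ is distributed as a sum of independent Bernoulli variables, and its variance is at most its mean. ∎

Because $|L|$ is fixed, negative correlation bounds the total effect of conditioning on one *endpoint*. This principle is familiar; see Pemantle and Peres (2014). A lookup, however, conditions on an *edge*, and a long edge can affect many of the points beneath it. The next lemma, which is the key step, charges this effect to the improbability of the edge being so long.

**Lemma 4.6.** *Suppose the $2n$ positions are distinct, and fix a point $p$. There are numbers $H_q\ge0$, indexed by the points of the other color, such that*
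$$\big\|\,\mathbb E[\mathbf 1_L\mid p\sim q]-\mathbb E\,\mathbf 1_L\big\|_1\le2(3+H_q),$$
*and such that the random partner $q$ of $p$ satisfies $\mathbb P(H_q>h)\le e^{-h}$ for all $h\ge0$.*

*Proof.* Say $p$ is red, and let $q_1,q_2,\dots$ be the blue points to its right, in increasing order. Let $B_i$ be the event that the partner of $p$ is one of $q_i,q_{i+1},\dots$. Define
$$h_i=\mu_z(p\sim q_i\mid B_i),\qquad H_{q_j}=\sum_{i<j}h_i .$$
Then $\mu_z(B_j)=\mu_z(B_1)\prod_{i<j}(1-h_i)\le\mu_z(B_1)e^{-H_{q_j}}$. Taking the first $j$ with $H_{q_j}>h$, if there is one, gives $\mathbb P(B_1,\ H_q>h)\le\mu_z(B_1)e^{-h}$. Define $H_q$ for points to the left of $p$ by reflecting the line. Adding the two sides proves the tail bound.

Reflection replaces $L$ by its complement and preserves the $\ell_1$ distance in question. So we may assume $q=q_j$. Call $\mathbb P(u\in L)$ the *marginal* of $u$. We pass from $\mu_z$ to $\mu_z(\cdot\mid p\sim q)$ in three steps. In each, we bound the total increase of the marginals of points other than $p$, meaning the sum of the positive parts of their changes.

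*Step 1: slide $p$.* Move $p$ to the right until it is the immediate left neighbor of $q$. While $p$ is not crossing a blue point, (4.1) and Lemma 4.5(i) give
$$\frac{\partial}{\partial z_p}\mathbb P(u\in L)=2\operatorname{Cov}(\mathbf 1_{u\in L},\mathbf 1_{p\in L})\le0\qquad(u\ne p).$$
When $p$ crosses $q_i$, where $i<j$, the law of $M$ varies continuously. The set $L(M)$ changes only if $p\sim q_i$, in which case $q_i$ replaces $p$. So among points other than $p$, only $q_i$ has a jump in its marginal. The size of the jump is the probability of $p\sim q_i$ at the moment of crossing.

Up to that moment, the slide has multiplied the weights of all matchings in $B_i$ by the same factor. The conditional probability of $p\sim q_i$ given $B_i$ is therefore still $h_i$, and the jump is at most $h_i$. The total increase in this step is at most $H_q$.

*Step 2: condition on $p\in L$, and then on $q\notin L$.* Both events hold when $p\sim q$, so they have positive probability. By Lemma 4.5(i), the first conditioning raises no marginal except that of $p$. The second lowers no marginal except that of $q$. Since the marginals always sum to $n$, the total increase in this step is at most $1$.

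*Step 3: force $p\sim q$.* Let $\nu$ be the law of the Gibbs matching with $p$ and $q$ deleted. This is the law of the other edges given $p\sim q$, both before and after the slide. Let $U$ and $V$ be the remaining points to the left and to the right of the adjacent pair $p,q$.

For a matching of $U\cup V$, let $N$ count the edges from a red point of $U$ to a blue point of $V$. An edge inside $U$ contains one left endpoint and one blue point, and every edge leaving $U$ has its left endpoint in $U$. Hence
$$N=|L\cap U|-\#\{\text{blue points in }U\}.\tag{4.2}$$

Now take a matching of all the points with $p\in L$ and $q\notin L$. Either it contains $\{p,q\}$, or it contains $\{r,q\}$ and $\{p,b\}$ for a red $r\in U$ and a blue $b\in V$. In the second case, replace these two edges by $\{p,q\}$ and $\{r,b\}$. This preserves $L$, so by (4.1) it preserves the weight. Each matching of $U\cup V$ is obtained in exactly $N+1$ ways. Thus, after Step 2, the set $L\setminus\{p\}$ has the law of $L$ under $\nu$ reweighted by $N+1$.

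Removing this weight changes the marginal of $u\in U\cup V$ by
$$-\frac{\operatorname{Cov}_\nu(N,\mathbf 1_{u\in L})}{\mathbb E_\nu N+1}.$$
For $u\in V$ this is nonnegative, by (4.2) and Lemma 4.5(i). For $u\in U$ it is nonpositive by the same lemma, because $N+|L\cap V|$ is constant. By Lemma 4.5(ii), the total increase is therefore
$$-\frac{\operatorname{Cov}_\nu(N,|L\cap V|)}{\mathbb E_\nu N+1}=\frac{\operatorname{Var}_\nu N}{\mathbb E_\nu N+1}\le1 .$$

Over the three steps, the marginal of $p$ has a net increase of at most $1$, and the others increase by at most $H_q+2$ in total. The initial and final vectors both sum to $n$, so their $\ell_1$ distance is at most $2(3+H_q)$. ∎

We can now prove the sub-Gaussian bound.

*Proof of Lemma 4.2.* Put $v=4\eta|\tau|$. We must show that $\mathbb Ee^{\tau S_\theta}\le e^{10kv^2}$. If $v>1/10$, Lemma 4.1 gives $|\tau S_\theta|\le kv\le10kv^2$. So assume $v\le1/10$.

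First fix distinct positions $z$ and a vector $w$ with $\|w\|_\infty\le\eta$. Run the analyst on $M\sim\mu_z$, and set
$$A=2\sum_{u\in L}w_u,\qquad T_{z,w}(\omega)=\mathbb E_{\mu_z}[A\mid\omega]-\mathbb E_{\mu_z}A .$$
Revealing the answers one at a time writes $T_{z,w}$ as a sum of at most $k$ martingale differences. A lookup of an edge that is already known contributes zero. For any other difference $X$, apply Lemma 4.6 to the points whose partners are still unknown. Conditionally on the past, $X$ has mean zero and $|X|\le4\eta(3+H)$, where $H$ is stochastically dominated by a standard exponential variable.

We have $e^y\le1+y+(e^{|y|}-1-|y|)$, and the bracket increases with $|y|$. Therefore
$$\mathbb E[e^{\tau X}\mid\text{past}]\le1+\Big(\frac{e^{3v}}{1-v}-1-4v\Big)\le1+10v^2 .$$
For the last step, the bracket divided by $v^2$ is a power series with nonnegative coefficients, and its value at $v=1/10$ is less than $9.99$. Iterating gives
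$$\sum_\omega\mu_z(\omega)\,e^{\tau T_{z,w}(\omega)}\le e^{10kv^2}.\tag{4.3}$$
By continuity, (4.3) also holds when points of the same color coincide.

Now return to the mechanism. For a noise vector $g$, let $z=z(\theta,g)$ have red points $x+\theta\Delta$, and let its $l$th blue point be the $l$th smallest coordinate of $x+\theta\Delta+g$. Then
$$P_\theta(\omega)=\mathbb E_g\,\mu_{z(\theta,g)}(\omega).$$
Every coordinate of $z(\theta,g)$ is $\eta$-Lipschitz in $\theta$, so the integrand is Lipschitz in $\theta$, uniformly in $g$. At a fixed $\theta$, almost surely no blue point coincides with another point, and $\dot z=\partial_\theta z$ exists with $\|\dot z\|_\infty\le\eta$. By (4.1) and dominated convergence,
$$P_\theta(\omega)\,S_\theta(\omega)=\mathbb E_g\big[\mu_z(\omega)\,T_{z,\dot z}(\omega)\big].$$
Here $z$ and $\dot z$ are determined by $g$, and they are held fixed in the expectations that define $T_{z,\dot z}$.

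Thus $S_\theta(\omega)$ is a weighted average of the numbers $T_{z,\dot z}(\omega)$. Jensen's inequality gives
$$P_\theta(\omega)\,e^{\tau S_\theta(\omega)}\le\mathbb E_g\big[\mu_z(\omega)\,e^{\tau T_{z,\dot z}(\omega)}\big].$$
Sum over $\omega$ and apply (4.3). ∎

*Proof of Theorem 2.2.* Lemmas 4.2 and 4.3 give $\rho$-zCDP with $\rho=160k\eta^2$. Write $\ell=\log(1/\delta)$. Since $26^2\ge4\cdot160$, the stated noise level ensures that
$$\sqrt\rho\le\frac{\varepsilon}{2\sqrt{\ell+\varepsilon}}\le\sqrt{\ell+\varepsilon}-\sqrt\ell .$$
Hence $\rho+2\sqrt{\rho\ell}\le\varepsilon$. ∎

## 5 Discussion

The privacy cost of a list sorted with Laplace noise is governed by how many entries are read, wherever they lie. One stored permutation can therefore serve many readers, and each group of colluding readers is charged only for its own lookups.

Several questions remain. The best constant in Theorem 2.1 lies between $9/4$ and $4$. The constant $160$ has not been optimized, and for the top $k$ positions the specialized analyses may give better numerical bounds. Finally, the proof of Theorem 2.1 uses only that the log-density of the noise is Lipschitz, whereas that of Theorem 2.2 uses the exact form of the Laplace density. We do not know whether a Lipschitz log-density is enough for the $\sqrt k$ bound.

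## A Supplementary Material

### A.1 Proof of Lemma 4.1 and Theorem 2.1

Write $\omega=\{\sigma(l_a)=j_a:1\le a\le r\}$, with $r\le k$ and $l_1<\dots<l_r$. Call the items $j_a$ *marked*, and put $x^\theta=x+\theta\Delta$.

Fix the noise of the unmarked items. Their sorted noisy values $u_1<\dots<u_{m-r}$ are $\eta$-Lipschitz in $\theta$, and they cut the line into gaps. The event $\omega$ says that each $j_a$ falls in the gap with exactly $l_a-a$ unmarked values below it, and that marked items sharing a gap appear in the prescribed order. So $P_\theta(\omega)=\mathbb E\Psi$, where $\Psi$ is a product with one factor for each occupied gap.

A bounded gap $(u_c,u_{c+1})$ of length $d_c$, which must contain the items $i_1,\dots,i_{n_c}$ in this order, contributes
$$d_c^{\,n_c}\int_{0<w_1<\dots<w_{n_c}<1}\ \prod_{b=1}^{n_c}\phi\big((1-w_b)u_c+w_bu_{c+1}-x^\theta_{i_b}\big)\,dw .$$
For an unbounded gap, we integrate over the distances from its finite endpoint, and there is no prefactor. If $r=m$, we integrate over the positions themselves.

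In every case the arguments of $\phi$ move at speed at most $2\eta$, and $\log\phi$ is $1$-Lipschitz. Hence, almost surely at any fixed $\theta$,
$$\frac{d}{d\theta}\log\Psi=R+\sum_cn_c\frac{\dot d_c}{d_c},\qquad|R|\le2r\eta,\tag{A.1}$$
where the sum is over the occupied bounded gaps. Since $\phi$ is bounded, $\Psi$ is Lipschitz in $\theta$, uniformly in the noise. We may therefore differentiate under the expectation. Each resulting term is integrable, because $\Psi\le d_c/2$ for every occupied bounded gap.

The ratio $\dot d_c/d_c$ can be very large, but its sign is nearly unbiased. Condition on the vector $u$ and on the unordered pair $\{i,i'\}$ of items located at $u_c$ and $u_{c+1}$. Then $\dot d_c=\pm(\Delta_{i'}-\Delta_i)$, according to their order. The odds of the two orders are
$$\frac{\phi(u_c-x^\theta_i)\,\phi(u_{c+1}-x^\theta_{i'})}{\phi(u_{c+1}-x^\theta_i)\,\phi(u_c-x^\theta_{i'})}\in[e^{-2d_c},e^{2d_c}].$$
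Their probabilities thus differ by at most $\tanh d_c\le d_c$, and so $|\mathbb E[\dot d_c\mid u]|\le2\eta d_c$.

The quantity $\Psi$ depends on the unmarked items only through $u$. Therefore $|\mathbb E[\Psi\dot d_c/d_c]|\le2\eta\,\mathbb E\Psi$. Together with (A.1) and $\sum_cn_c\le r$, this gives
$$\Big|\frac d{d\theta}P_\theta(\omega)\Big|\le4r\eta\,P_\theta(\omega).$$
This proves Lemma 4.1. Integrating over $\theta\in[0,1]$ proves Theorem 2.1. ∎

### A.2 Proof of Theorem 2.3

By a union bound, $\|g\|_\infty\le\lambda\log(m/\beta)$ with probability at least $1-\beta$. Both $f_{\sigma(l)}(D)$ and $f_{(l)}(D)$ are within $\|g\|_\infty$ of $y_{\sigma(l)}$, the second because order statistics are $1$-Lipschitz in $\ell_\infty$. ∎

### A.3 Proof of Theorem 2.4

**(a)** Let $G$ be the distribution function of the noise. Compare $x=0$ with the vector $x'$ that equals $1$ on the first $k$ items and $-1$ elsewhere. By the Glivenko–Cantelli theorem, as $m\to\infty$ the vector
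$$\Big(G^{-1}\big(\sigma^{-1}(i)/(m+1)\big)\Big)_{i\le k}$$
converges almost surely to $(g_i)_{i\le k}$ under $x$, and to $(g_i+2)_{i\le k}$ under $x'$.

The inequality $P\le e^\varepsilon P'$ passes to weak limits. For Laplace noise, the largest likelihood ratio of the two limits is $e^{2k/\lambda}$. For Gumbel and Gaussian noise it is unbounded in at least one direction.

Next, $\rho$-zCDP bounds the Kullback–Leibler divergence by $\rho$, and this divergence is weakly lower semicontinuous. So $\rho\ge k(e^{-2/\lambda}-1+2/\lambda)$. This is at least $k/\lambda^2$, since $e^{-y}-1+y\ge y^2/4$ on $[0,2]$.

**(b)** Work in units of $\lambda$, with $\eta=1/\lambda<1$. Let $x$ place half of the items at $-2$ and half at $2$. Let $C$ be a set of $\lfloor\gamma m\rfloor$ items at $2$, where $\gamma$ is small. Let $x'$ move the items of $C$ to $2+\eta$, and move every other item a distance $\eta$ towards zero.

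For either input, let $F$ be the limiting empirical distribution function of the noisy values, and let $F_C$ be the part contributed by $C$. By the Glivenko–Cantelli theorem,
$$\frac1m\sum_{am<l\le bm}\mathbb P(\sigma(l)\in C)\ \longrightarrow\ F_C(F^{-1}(b))-F_C(F^{-1}(a)).$$
Apply the privacy inequality to each term, and then let $b\downarrow a$. It follows that the share $F_C'/F'$, evaluated at the $a$-quantile, changes by a factor of at most $e^\varepsilon$ between the two inputs.

Under $x$, for $|t|<1$, we have $F(t)=\frac12+\frac12e^{-2}\sinh t$, and the share is $\gamma(1+\tanh t)$. Under $x'$, as $\gamma\to0$, the same quantile tends to the point $t'$ with $\sinh t'=e^{-\eta}\sinh t$. The share there is $(1+o(1))\,\gamma e^{-2\eta}(1+\tanh t')$. Therefore
$$\varepsilon\ge2\eta+\log\frac{1+\tanh t}{1+\tanh t'}=\big(2+(1-\tanh t)\tanh t\big)\eta+O(\eta^2).$$
Choose $t$ with $\tanh t=1/2$.

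**(c)** Compare $x=0$ with $x'=(1,\dots,1)$, and test whether the noisy median exceeds $1/2$. By Hoeffding's inequality, each error probability is at most
$$p=\exp\big(-m(1-e^{-1/(2\lambda)})^2/2\big).$$
Privacy requires $1-p\le ep+1/4$, so $p\ge1/5$. Hence $1-e^{-1/(2\lambda)}=O(m^{-1/2})$, which gives $\lambda=\Omega(\sqrt m)$. ∎

### A.4 Proof of Theorem 3.1

A contestant's message consists of two adaptive lookups: her own rank, and then the item at the paired rank. Apply Theorem 2.2 with $k=2c$, noting that $26\sqrt2\le37$. The accuracy bound is Theorem 2.3 applied to both members of each pair. ∎

### A.5 Proof of Lemma 4.3

We let the order of the divergence vary with $\theta$, as is done with the exponent in proofs of hypercontractivity (see Bobkov et al., 2001). For $a>1$, put $\mathcal D(\theta,a)=D_a(P_\theta\|P_0)$, and let $Q$ be the distribution proportional to $P_\theta^aP_0^{1-a}$. Differentiation gives
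$$\partial_\theta\mathcal D=\frac a{a-1}\,\mathbb E_QS_\theta,\qquad\partial_a\mathcal D=\frac{\mathrm{KL}(Q\|P_\theta)}{(a-1)^2}.$$
By the Gibbs variational inequality and the hypothesis, every $\tau$ satisfies
$$\tau\,\mathbb E_QS_\theta-\mathrm{KL}(Q\|P_\theta)\le\log\mathbb E_{P_\theta}e^{\tau S_\theta}\le\rho\tau^2 .$$
Take $a=\alpha/\theta$, so that $da/d\theta=-a^2/\alpha$. With $b=a/(a-1)$ and $\tau=\alpha/b$, we obtain
$$\frac d{d\theta}\mathcal D(\theta,\alpha/\theta)=\frac{b^2}\alpha\big(\tau\,\mathbb E_QS_\theta-\mathrm{KL}(Q\|P_\theta)\big)\le\rho\alpha .$$
Finally, $0\le\mathcal D(\theta,\alpha/\theta)\le\max_\omega\log\big(P_\theta(\omega)/P_0(\omega)\big)$, which tends to $0$ as $\theta\downarrow0$. Hence $\mathcal D(1,\alpha)\le\rho\alpha$. ∎
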